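# Graph Metanetworks on Parameter Graphs: Exact Forward Passes with an Optimal Depth–Width Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph metanetworks (GMNs) read a neural network through its parameter graph, which has one edge per parameter. Lim et al. (2024) proved that GMNs express forward passes on the much larger computation graph, and left parameter graphs open. We settle this question and determine the size of the metanetwork that is needed.

Consider a network of depth $L$ with $p$ parameters, built from linear, convolutional, group-equivariant, attention and normalization layers, with residual connections of bounded length. For every $m\ge3$, a GMN with feature dimension $m$ and $O(L+p/m)$ layers expresses its forward pass exactly. The same holds for every continuous functional of the network function. The bound does not depend on the input resolution, and it needs no general-position assumption. We prove a matching lower bound for ReLU CNNs and MLPs. It holds for constant error and allows arbitrary continuous update maps.

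## 1 Introduction

A metanetwork takes the weights of another neural network as its input. Many of its tasks, such as predicting a loss or classifying an implicit representation, depend only on the function that those weights compute. A basic test of a metanetwork is therefore whether it can recover that function.

Lim et al. (2024) encode the input network as a graph and process it by message passing. They prove that automorphisms of the *computation graph* preserve the network function, and that a GMN on this graph expresses the forward pass. The computation graph has an edge for every use of a parameter, so it grows with the image size or sequence length. Their method therefore runs on the compact *parameter graph*. They conjecture that both results carry over to it.

The strongest subsequent guarantee that we know of is due to Dayan et al. (2026a). They show that, on MLP inputs, GMNs approximate every continuous functional of the network function. Their theorem does not cover parameter sharing, and it gives no bound on the size of the GMN.

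This work proves both conjectured extensions, provided that attention heads and normalization groups are labelled in the graph. Without such labels the extensions are false. Our main results concern the size of the metanetwork.

- **Upper bound (Proposition 2).** On the parameter graph, feature dimension $m\ge3$ and
$$
T=L-1+r\left\lfloor\frac{2d}{m-2}\right\rfloor
$$
layers suffice to express exactly the forward pass, or any continuous functional of the network function. Here $r$ is the length of the longest skip connection, and $d\le p$ is a dimension of the set of possible weights.
- **Lower bound (Proposition 3).** For ReLU CNNs, $\Omega(L+p/m)$ layers are needed to evaluate a single fixed image with error below $1/4$. The same bound holds for the mean output of an MLP on a fixed dataset.

Thus three numbers per parameter are enough for universality, at every resolution. The compact graph does have a cost. For CNNs with $n$ channels per layer, a GMN with $O(L)$ layers needs feature dimension $\Theta(n^2)$ on the parameter graph, whereas constant dimension suffices on the computation graph.

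## 2 Metanets on Parameter Graphs

We first define a class of graphs that contains both parameter graphs and computation graphs. We then identify the information in such a graph that determines the network function, and recall the GMN layer.

**Motivation.** A node of a computation graph carries one activation. A node of a parameter graph stands for a whole channel, so a direct simulation stores a whole feature map in it. This brings back the dependence on resolution that parameter graphs were designed to remove.

**Overview of our approach.** We do not store activations. We write the target as a sum of $2d+1$ terms, each a function of one number obtained by *scalar* message passing. These scalar computations travel through the graph in a pipeline, and the global feature adds up the terms as they arrive.

### 2.1 Graphs for general feedforward architectures

A *network graph* of depth $L\ge2$ is a finite directed multigraph $G=(V,E)$ with integer labels $\lambda$ on nodes and edges, and a partition of $V$ into nonempty layers $V_0,\dots,V_L$. We require the following.

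- The label of a node determines its layer.
- Each edge $e$ runs from its tail $e^-$ to a head $e^+$ in a higher layer.
- The nodes of $V_0\cup V_L$ have pairwise distinct labels.

The layer $V_0$ holds the inputs and the auxiliary nodes, such as bias nodes. The layer $V_L$ holds the outputs. The *type* of an edge is $\tau(e)=(\lambda(e^-),\lambda(e),\lambda(e^+))$.

The *span* of $G$ is the least $r\ge1$ such that every edge with tail outside $V_0$ advances at most $r$ layers. It is $1$ for MLPs and plain CNNs, and at most $3$ for standard ResNets and Transformers.

We call $G$ *dense* if, for each $2\le\ell\le L$, there is a set of edge types such that all pairs in $V_{\ell-1}\times V_\ell$ are joined by the same positive number of edges of those types.

**Architectures.** Given weights $\theta\in\mathbb R^E$ and an input $x$, an architecture on $G$ computes, for $\ell=0,\dots,L$ and $v\in V_\ell$,
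$$
\begin{aligned}
z_v&=A\big(x,\lambda(v),\{\!\{(\tau(e),\theta_e,h_{e^-}):e^+=v\}\!\}\big),\\
h_v&=B\big(x,\lambda(v),z_v,\{\!\{(\lambda(w),z_w):w\in V_\ell\}\!\}\big).
\end{aligned}\tag{1}
$$
Its output is $f_\theta(x)=C(x,(h_v)_{v\in V_L})\in\mathbb R^{d_{\rm out}}$. Double braces denote multisets. The maps $A,B,C$ are arbitrary, and the states $z_v,h_v$ may be arrays of any size.

The architecture is *admissible* if $G$ is dense or if $B$ ignores its last argument. Appendix A checks that this covers the computation graphs and the parameter-graph layers of Lim et al.

**Sets of weights.** The weights range over a nonempty compact set $K\subset\mathbb R^E$, which also records any fixed or tied weights. The *coordinate dimension* of $K$ is the largest $d\ge0$ such that the projection of $K$ onto some $d$ coordinates has nonempty interior. It is at most the number $p$ of free parameters. It is also at most the Hausdorff dimension of $K$, because projections are Lipschitz.

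### 2.2 Signatures and automorphisms

Define the *colour* of a node and the *signature* of the weights by
$$
\chi_\theta(v)=\big(\lambda(v),\{\!\{(\tau(e),\theta_e,\chi_\theta(e^-)):e^+=v\}\!\}\big),
\qquad
\operatorname{sig}(\theta)=(\chi_\theta(v))_{v\in V_L}.
$$
An *automorphism* $\phi$ of $G$ permutes nodes and edges, preserving incidence and labels. It acts on weights by $\Phi(\theta)_{\phi(e)}=\theta_e$.

**Proposition 1.** *In an admissible architecture, $\operatorname{sig}(\theta)=\operatorname{sig}(\theta')$ implies $f_\theta=f_{\theta'}$. In particular, $f_{\Phi(\theta)}=f_\theta$ for every automorphism of $G$.*

Appendix B contains the proof, and shows why group labels cannot be omitted.

### 2.3 Metanets of bounded width

A GMN keeps node features $\mathbf v_i$, edge features $\mathbf e$ and a global feature $\mathbf u$. Initially $\mathbf v_i=\lambda(i)$ and $\mathbf e=(\lambda(e),\theta_e)$. Its $t$-th layer, which we also call round $t$, applies the following updates in order:
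$$
\begin{aligned}
\mathbf v_i&\leftarrow U_t\Big(\mathbf v_i,\sum_{e^+=i}M_t(\mathbf v_i,\mathbf v_{e^-},\mathbf e,\mathbf u),\mathbf u\Big),\\
\mathbf e&\leftarrow W_t(\mathbf v_{e^+},\mathbf v_{e^-},\mathbf e,\mathbf u),\\
\mathbf u&\leftarrow R_t\Big(\sum_i\mathbf v_i,\sum_e\mathbf e,\mathbf u\Big).
\end{aligned}\tag{2}
$$
Reversed copies of the edges, labelled as such, may be added. The output is read from the final global feature.

The GMN has *width* $m$ if its node features, edge features and messages have dimension at most $m$.

We follow the convention of Lim et al. that a GMN *expresses* a map if it equals that map for some continuous $U_t,M_t,W_t,R_t$. Replacing these maps by MLPs gives uniform approximation to any accuracy, with the same $m$ and the same number of rounds (Appendix C).

## 3 Expressive Power of GMNs on Parameter Graphs

Our first main result bounds the size of a universal GMN.

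**Proposition 2.** *Fix an admissible architecture on a network graph $G$ of depth $L$ and span $r$. Let $K\subset\mathbb R^E$ be compact with coordinate dimension $d$. Let $X\subset\mathbb R^{d_{\rm in}}$ be compact, and suppose that $f_\theta(x)$ is continuous on $K\times X$. For every $m\ge3$, GMNs on $G$ with width $m$ and*
$$
T=L-1+r\left\lfloor\frac{2d}{m-2}\right\rfloor
$$
*layers express each of the following for all $\theta\in K$.*

*(a) The forward pass. For every $x\in X$, the global feature starts as $(x,0)$ and ends as $(x,f_\theta(x))$.*

*(b) The map $\theta\mapsto\Psi(f_\theta)$, for any continuous $\Psi:C(X,\mathbb R^{d_{\rm out}})\to\mathbb R$.*

*(c) Any continuous automorphism-invariant map $K\to\mathbb R$, provided that $G$ is dense and, throughout $K$, the nodes of each hidden layer have pairwise distinct biases.*

*In (a) the global feature holds only $x$ and a running output. In (b) and (c) it is a scalar. The node and edge updates depend only on $G$, $K$ and $m$.*

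Part (a) answers the question of Lim et al. Parts (b) and (c) extend the two invariant universality theorems of Dayan et al. (2026a) beyond MLPs, make them exact, and bound the width and depth independently of the target.

The proof is in Appendices C.1 and C.2. Its main step is a Kolmogorov-type superposition theorem whose inner functions are themselves scalar message-passing networks. Separating the inputs by $O(d)$ scalar invariants would not be enough, because a narrow GMN cannot hold them all at once.

Second, we show that the trade-off is optimal. Let $\mathrm{CNN}(n,L)$ have three input channels, $L-1$ convolutional ReLU layers with $n$ channels, a linear convolution with one output channel, and global average pooling. The convolutions have biases, stride one and any odd kernel size, and they preserve the image size.

Its parameter graph has a node for each channel, a bias node for each layer, and an edge for each parameter. Kernel entries are labelled by their position. Hidden channels of the same layer share a label.

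**Proposition 3.** *Let $n\ge6$, $L\ge9$ and*
$$
1\le P\le\left\lfloor\frac{n-3}{3}\right\rfloor^2\left\lfloor\frac{L-7}{2}\right\rfloor .
$$
*There are an image $x$ with $P$ pixels and a compact set $K$ of weights for $\mathrm{CNN}(n,L)$, of coordinate dimension at most $2P$, such that $f_\theta(x)\in[0,1]$ on $K$ and the following holds.*

*Take any GMN on the parameter graph with $T$ layers, width $m$ and global feature of dimension at most $m$. Its continuous update maps may depend on $x$. Then*
$$
\sup_{\theta\in K}|\mathrm{GMN}(\theta)-f_\theta(x)|\ \ge\ \frac12-\frac{13\,mT}{2P}.\tag{3}
$$
*If $T\le L-2$, the supremum is at least $1/2$.*

The constant prediction $1/2$ has error at most $1/2$. So a GMN with $mT=o(P)$ is asymptotically no better than a constant.

The proof is in Appendix C.3. The two halves of the CNN store two tables, and the output is their distance. Equivariance lets only $O(m)$ distinct numbers cross the middle of the graph in each round, and the Borsuk–Ulam theorem then produces two inputs that the GMN confuses. The last sentence of the proposition follows from a standard locality argument, which we include for completeness.

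**Corollary 4.** *Fix the kernel size, and let $p$ be the number of parameters of $\mathrm{CNN}(n,L)$, where $n\ge6$ and $L\ge9$. Consider GMNs whose features all have dimension at most $m$, where $m\ge3$. In the worst case over an image and a compact set of weights, the number of layers needed to evaluate the CNN on that image is*
$$
\Theta(L+p/m).
$$
*This holds both for exact evaluation and for error below $1/4$. The same holds for continuous functionals of ReLU MLPs with these layer sizes.*

*Proof.* Proposition 2(b) gives the upper bound, with $r=1$ and $d\le p$. By Proposition 3, error below $1/4$ forces $T\ge\max\{L-1,P/(26m)\}$, and we may take $P=\Theta(n^2L)=\Theta(p)$. For $1\times1$ kernels the parameter graph is that of an MLP, and the output of the CNN is the mean output of this MLP on $P$ fixed points. ∎

Smaller values of $P$ show that the dependence on $d$ in Proposition 2 is also optimal up to a constant.

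## 4 Related Work

**Metanetworks.** Navon et al. (2023) simulate the forward pass of an MLP, Lim et al. (2024) extend this to computation graphs, and Kalogeropoulos et al. (2024) also simulate the backward pass. Dayan et al. (2026a) prove universality on MLPs for function-space functionals, and for invariant functionals when the biases are distinct. They also study weight-valued outputs, which we do not. Dayan et al. (2026b) prove universality for maps between architectures in general position.

**NNs as graphs.** Knyazev et al. (2025), Wolanowsky et al. (2026) and Kalogeropoulos et al. (2026) design new graphs that capture the symmetries of attention. This line of work already observes that unlabelled heads create spurious symmetries. The principle behind Proposition 1, that nodes with equivalent inputs have equal activations, appears in work on bisimulations (Prabhakar, 2021) and fibrations (Boldi et al., 2026).

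**Narrow GNNs and superpositions.** Scalar features suffice to simulate colour refinement on discretely labelled graphs (Amir et al., 2023; Bravo et al., 2024), and for approximation in probability (D'Inverno et al., 2021). Lemma 1 below is an elementary statement of this kind. By Proposition 3, such results do not extend to uniform approximation over real weights without extra rounds.

Superpositions with $2d+1$ terms are due to Kolmogorov (1957) and Ostrand (1965). We use the Baire category method of Hedberg (1971) and Kahane (1975). The new step is to carry it out inside the class of scalar message-passing networks.

**Depth–width lower bounds.** Loukas (2020) derives such bounds for GNNs from communication complexity, assuming finite precision. Abelson (1980) studies the communication of real numbers by smooth protocols. Wagstaff et al. (2022) use the Borsuk–Ulam theorem to bound the latent dimension of Deep Sets. We combine that theorem with the classical cut-and-paste argument. Our lookup construction is in the spirit of Daubechies et al. (2022), who realize order $n^2L$ breakpoints with width $n$ and depth $L$.

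## 5 Conclusion

GMNs on parameter graphs express every continuous functional of the input network's function, already with three numbers per edge. For CNNs and MLPs, the optimal worst-case number of layers at width $m$ is $\Theta(L+p/m)$.

**Limitations.** We bound the feature dimension and the number of rounds. We do not bound the internal size of the MLPs that approximate the update maps, and these maps may be very irregular. The lower bound is a worst-case statement, and it uses networks with many identical channels.

**Future work.** We do not know whether the factor $r$ is necessary for long skip connections. The optimal trade-off for edge-level outputs is also open.

## References

- H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.
- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
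- P. Boldi, O. Velarde, H. Makse. M-fibration theory with applications to weighted graphs. arXiv:2608.25598, 2026.
- C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. arXiv:2402.03966, 2024.
- I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 2022.
- A. Dayan, Y. Eitan, H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026a.
- A. Dayan, Y. Eitan, H. Maron. CrossGMN: Graph metanetworks for cross-architecture weight-space transformations. arXiv:2610.01649, 2026b.
- G. D'Inverno, M. Bianchini, M. Sampoli, F. Scarselli. On the approximation capability of GNNs in node classification/regression tasks. arXiv:2106.08992, 2021.
- T. Hedberg. The Kolmogorov superposition theorem. Appendix to H. S. Shapiro, *Topics in Approximation Theory*, Springer, 1971.
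- J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory*, 1975.
- I. Kalogeropoulos, G. Bouritsas, Y. Panagakis. Scale equivariant graph metanetworks. arXiv:2406.10685, 2024.
- I. Kalogeropoulos, G. Bouritsas, Y. Panagakis. Hierarchical graph metanetworks. arXiv:2611.34726, 2026.
- B. Knyazev et al. Accelerating training with neuron interaction and nowcasting networks. *ICLR*, 2025.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
- D. Lim, H. Maron, M. T. Law, J. Lorraine, J. Lucas. Graph metanetworks for processing diverse neural architectures. *ICLR*, 2024. arXiv:2312.04501.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- A. Navon et al. Equivariant architectures for learning in deep weight spaces. *ICML*, 2023.
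- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 1965.
- P. Prabhakar. Bisimulations for neural network reduction. arXiv:2110.03726, 2021.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.
- Y. Wolanowsky, G. Bar-Shalom, F. Frasca, H. Maron. Graph metanetworks for transformer based language models. arXiv:2610.18471, 2026.

## A Graph Construction Details

We put the constructions of Lim et al. into the form (1). In a parameter graph, $h_v$ is the whole feature map of channel $v$.

**Linear, convolutional and equivariant layers.** The label of a weight edge names a fixed linear map $\Lambda_{\lambda(e)}$. It is the identity, a spatial shift, or an element of a basis of equivariant maps. The state $z_v$ is $\sum_e\theta_e\Lambda_{\lambda(e)}h_{e^-}$ plus the weight of the bias edge. Activations and spatial pooling act on each channel separately.

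**Residual layers.** A residual edge has its own label and contributes $h_{e^-}$ to this sum.

**Normalization layers.** The state $z_v$ also records the scale and shift, which arrive along edges from two auxiliary nodes. Running statistics, if used, must be stored in the same way. The map $B$ computes the mean and variance over the channel, over the layer, or over the channels with the same group label. In a pre-normalized block, $h_v$ keeps both the normalized and the unnormalized values.

**Multi-head attention layers.** For a middle node $v$, the state $z_v=(\mathsf q_v,\mathsf k_v,\mathsf v_v)$ consists of one column of each of the query, key and value matrices. Then
$$
h_v=\operatorname{softmax}\Big(d_{\rm head}^{-1/2}\sum_w\mathsf q_w\mathsf k_w^\top\Big)\mathsf v_v,
$$
where $w$ ranges over the nodes of the layer with the same head label as $v$. A mask may be added. The output projection is a linear layer.

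**Spatial parameter grids.** The grid nodes lie in $V_0$. A feature channel in $V_1$ computes $\sum_e\theta_e\omega_{\lambda(e^-)}(x)$, where the $\omega$ are interpolation coefficients.

When these layers are stacked, all pairs of channels in two given consecutive layers are joined by the same positive number of non-residual edges. The graph is therefore dense.

**Computation graphs.** Layer a DAG by longest-path distance from its sources, and put its output sinks in the last layer. The map $A$ is a weighted sum, and $B$ applies the activation to $z_v$ alone. So the architecture is admissible for every DAG and every pattern of weight sharing.

## B Theory: Signatures and Automorphisms

**Proof of Proposition 1.** Suppose that $\operatorname{sig}(\theta)=\operatorname{sig}(\theta')$. Let $H_\ell(\theta)$ be the multiset of colours in $V_\ell$. We first show that
$$
H_\ell(\theta)=H_\ell(\theta')\quad\text{for all }\ell,\ \text{ if $G$ is dense.}\tag{4}
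$$
This is clear for $\ell=0$ and $\ell=L$. Suppose it holds for some $\ell\ge2$, and choose $v,v'\in V_\ell$ with $\chi_\theta(v)=\chi_{\theta'}(v')$. From this colour, extract the tail colours of the edges from $V_{\ell-1}$ whose types witness density. They form a fixed positive number of copies of $H_{\ell-1}$. So (4) holds for $\ell-1$.

Now fix $x$. We show by induction on the layer that $\chi_\theta(v)=\chi_{\theta'}(v')$ implies $z_v(\theta)=z_{v'}(\theta')$ and $h_v(\theta)=h_{v'}(\theta')$.

Equal colours give equal labels, and a bijection of incoming edges that preserves types, weights and tail colours. By induction it preserves the states of the tails. Hence the $z$-states agree.

If $B$ ignores its last argument, the $h$-states agree as well. Otherwise (4) gives a colour-preserving bijection of the layer. By the previous paragraph it preserves the pairs $(\lambda(w),z_w)$, so $B$ receives the same arguments in both networks. This completes the induction. Applying it to the output nodes gives $f_\theta(x)=f_{\theta'}(x)$.

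For an automorphism $\phi$, induction on the layer gives $\chi_{\Phi(\theta)}(\phi(v))=\chi_\theta(v)$. Output nodes have distinct labels, so $\phi$ fixes them, and the signature is unchanged. ∎

**Group labels are needed.** Take one input and four hidden channels, with GroupNorm on the groups $\{1,2\}$ and $\{3,4\}$. Use unit scales and zero shifts and biases, and let the output read channel $1$. On input $1$, the first-layer weights $(1,1,0,0)$ give output zero, while $(1,0,1,0)$ give a positive output.

Without group labels, exchanging channels $2$ and $3$ is an automorphism that relates these two networks. It changes the function, and no GMN can express the forward pass on both.

## C Theory: Expressive Power and Its Cost

**From continuous maps to MLPs.** For a fixed graph and compact sets of weights and inputs, each map in (2) is evaluated on a compact set. Approximate it by an MLP, uniformly on a compact neighbourhood of that set. By uniform continuity and induction over the updates, the output error tends to zero with the approximation errors. The feature dimensions and the number of rounds do not change.

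### C.1 Proof: Superposition by Scalar Message Passing

A *probe* is a family $\pi=(\mu_\tau)$ of bounded, uniformly continuous functions $\mathbb R^2\to\mathbb R$, one for each edge type. It computes
$$
y_v(\theta)=\sum_{e^+=v}\mu_{\tau(e)}\big(\theta_e,y_{e^-}(\theta)\big),
\qquad
s_\pi(\theta)=\sum_{v\in V_L}y_v(\theta).\tag{5}
$$
In particular $y_v=0$ on $V_0$. Probes form a Banach space $\mathcal P$ under the supremum norm. Induction on the layer gives three facts.

- Each $s_\pi$ is continuous on $\mathbb R^E$.
- The value $y_v(\theta)$ depends only on $\chi_\theta(v)$, so $s_\pi(\theta)$ depends only on $\operatorname{sig}(\theta)$.
- If $\pi_j\to\pi$, then $s_{\pi_j}\to s_\pi$ uniformly. This uses the uniform continuity of $\pi$.

**Proposition 5.** *Let $K\subset\mathbb R^E$ be compact with coordinate dimension $d$, and put $N=2d+1$. There are probes $\pi_1,\dots,\pi_N$ with the following property. For every Banach space $Y$ and every continuous $F:K\to Y$ that depends only on the signature, there are continuous $g_q:\mathbb R\to Y$ such that*
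$$
F(\theta)=\sum_{q=1}^{N}g_q\big(s_{\pi_q}(\theta)\big)\qquad\text{for all }\theta\in K.
$$

We need two lemmas. Say that $\pi$ *separates* a set if $s_\pi$ takes different values at any two of its points with different signatures.

**Lemma 1.** *The probes that separate a given finite set $D\subset\mathbb R^E$ are dense in $\mathcal P$.*

*Proof.* Start with any probe. For $\ell=1,\dots,L$ in turn, we perturb the functions $\mu_\tau$ whose head label belongs to layer $\ell$. This does not affect lower layers. Before step $\ell$, we maintain that the pair $(\lambda(v),y_v(\theta))$ determines $\chi_\theta(v)$, over all $\theta\in D$ and all $v$ in layers below $\ell$. This is true for $\ell=1$.

Let $S$ be the finite set of triples $(\tau(e),\theta_e,y_{e^-}(\theta))$ with $\theta\in D$ and $e^+\in V_\ell$. A type contains the label of the tail, so each triple determines the colour of the tail.

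Let $\mathbf n(v,\theta)\in\mathbb Z^S$ count the triples on the edges into $v$. Together with $\lambda(v)$, it determines $\chi_\theta(v)$. Also
$$
y_v(\theta)=\langle\mathbf n(v,\theta),\boldsymbol\mu\rangle,
$$
where $\boldsymbol\mu\in\mathbb R^S$ lists the values of the probe on $S$.

There are finitely many count vectors. For $\boldsymbol\mu$ outside a finite union of hyperplanes, different count vectors give different inner products. We reach such a $\boldsymbol\mu$ by adding arbitrarily small bump functions. This completes step $\ell<L$.

For $\ell=L$, apply the same argument to the total count vectors $\sum_{v\in V_L}\mathbf n(v,\theta)$, whose inner products with $\boldsymbol\mu$ are the values $s_\pi(\theta)$. The type of an edge into $V_L$ identifies its head, so the total count vector determines the signature. ∎

Applied to two-point sets, Lemma 1 shows that $\operatorname{sig}(\theta)=\operatorname{sig}(\theta')$ if and only if $s_\pi(\theta)=s_\pi(\theta')$ for all $\pi$. Hence *equality of signatures is a closed relation* on $\mathbb R^E$.

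The next lemma rounds all weights by the same function. This lets a probe apply the rounding without knowing the identity of an edge.

**Lemma 2.** *For every $\delta>0$ there are compact sets $K_1,\dots,K_N\subset K$ and uniformly continuous maps $Q_1,\dots,Q_N:\mathbb R\to\mathbb R$ such that:*

1. *each point of $K$ lies outside at most $d$ of the sets $K_q$;*
2. *$|Q_q(t)-t|\le\delta$ for all $t$;*
3. *applying $Q_q$ to every coordinate maps $K_q$ to a finite set.*

*Proof.* For any edges $e_0,\dots,e_d$, the image of $K$ under $\theta\mapsto(\theta_{e_0},\dots,\theta_{e_d})$ is compact and has empty interior. For distinct edges this is the definition of $d$. Otherwise the image lies in a hyperplane.

Fix such edges, distinct indices $q_0,\dots,q_d$ and integers $j_0,\dots,j_d$. The vectors $a\in\mathbb R^N$ for which $(a_{q_i}+\delta j_i)_{i=0}^d$ lies in this image form a closed nowhere dense set. There are countably many such sets, so some $a$ avoids them all. Put
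$$
\Delta_q(\theta)=\min_{e\in E}\operatorname{dist}(\theta_e,a_q+\delta\mathbb Z).
$$
At each $\theta\in K$, at most $d$ of these $N$ numbers vanish. Their $(d+1)$-st smallest value is therefore positive and continuous on $K$. It is bounded below by some $\gamma\in(0,\delta/2)$. The sets $K_q=\{\theta\in K:\Delta_q(\theta)\ge\gamma\}$ satisfy item 1.

Let $Q_q$ send each interval $[a_q+\delta j+\gamma,\ a_q+\delta(j+1)-\gamma]$, $j\in\mathbb Z$, to its midpoint, and interpolate linearly between these intervals. This map is Lipschitz and satisfies item 2. Item 3 holds because $K$ is bounded. ∎

**Proof of Proposition 5.**

*Choice of the probes.* For $k\ge1$, let $\mathcal R_k$ be the set of pairs $(\theta,\theta')\in K^2$ for which there are $\xi,\xi'\in\mathbb R^E$ with
$$
\operatorname{sig}(\xi)=\operatorname{sig}(\xi'),\qquad
\|\theta-\xi\|_\infty<1/k,\qquad
\|\theta'-\xi'\|_\infty<1/k.
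$$
This set is open in $K^2$.

Let $\mathcal U_k\subset\mathcal P^N$ consist of the tuples $(\pi_q)$ for which there are compact sets $K_q\subset K$ that satisfy item 1 of Lemma 2 and
$$
\theta,\theta'\in K_q,\quad s_{\pi_q}(\theta)=s_{\pi_q}(\theta')
\quad\Longrightarrow\quad(\theta,\theta')\in\mathcal R_k.\tag{6}
$$

The set $\mathcal U_k$ is open. Indeed, by (6) and compactness there is $\rho>0$ such that, for every $q$,
$$
|s_{\pi_q}(\theta)-s_{\pi_q}(\theta')|\ge\rho\qquad\text{on }K_q^2\setminus\mathcal R_k.\tag{7}
$$
So nearby probes satisfy (6) with the same sets $K_q$.

The set $\mathcal U_k$ is also dense. Given $(\pi_q)$ and $\eta>0$, choose $\delta<1/k$ so that every function in every $\pi_q$ changes by at most $\eta$ when its first argument changes by at most $\delta$. Take $K_q$ and $Q_q$ from Lemma 2. By Lemma 1, some probe $\tilde\pi_q=(\tilde\mu_{q,\tau})$ within $\eta$ of $\pi_q$ separates the finite set $Q_q(K_q)$. Define $\pi'_q$ by
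$$
\mu'_{q,\tau}(t,y)=\tilde\mu_{q,\tau}(Q_q(t),y).
$$
This is a probe within $2\eta$ of $\pi_q$, and $s_{\pi'_q}(\theta)=s_{\tilde\pi_q}(Q_q\theta)$. It satisfies (6), with $\xi=Q_q\theta$ and $\xi'=Q_q\theta'$.

By Baire's theorem, some tuple lies in every $\mathcal U_k$. Fix it, and write $s_q=s_{\pi_q}$.

*One approximation step.* Let $F\ne0$ be as in the statement. Write $\|F\|$ for its supremum norm, and put $\varepsilon=\|F\|/(2N)$.

For some $k$, we have $\|F(\theta)-F(\theta')\|\le\varepsilon$ on $\mathcal R_k$. Otherwise, choose a violating pair for each $k$ and pass to a convergent subsequence. The two limit points have equal signatures, by closedness, but different values of $F$. This is a contradiction.

For this $k$, take $K_q$ and $\rho$ as in (7). For each $q$, choose finitely many points $\theta^j\in K_q$ such that every value in $s_q(K_q)$ is within $\rho/2$ of some $s_q(\theta^j)$. Define
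$$
w_j(t)=\max\{0,\rho-|t-s_q(\theta^j)|\},
\qquad
\hat g_q(t)=\frac{\sum_jw_j(t)F(\theta^j)}{\max\{\rho/2,\sum_jw_j(t)\}}.
$$
Then $\hat g_q$ is continuous and bounded by $\|F\|$.

If $\theta\in K_q$, the numbers $w_j(s_q(\theta))$ sum to at least $\rho/2$. By (7), $\hat g_q(s_q(\theta))$ is then a convex combination of values $F(\theta^j)$ with $(\theta,\theta^j)\in\mathcal R_k$. So it is within $\varepsilon$ of $F(\theta)$.

Each $\theta\in K$ misses at most $d$ of the sets $K_q$. Therefore
$$
\Big\|F-\frac1N\sum_q\hat g_q\circ s_q\Big\|
\le\varepsilon+\frac{2d}{N}\|F\|
=\Big(1-\frac1{2N}\Big)\|F\|.
$$

*Iteration.* The remainder is continuous and depends only on the signature, so the step can be repeated with the same probes. The remainders and the functions $\hat g_q$ decay geometrically in the supremum norm. Summing $\hat g_q/N$ over all steps gives the required continuous $g_q$. ∎

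### C.2 Proof: Expressing Forward Passes and Functionals

**Proof of Proposition 2.**

*The targets.* In (a), take $Y=C(X,\mathbb R^{d_{\rm out}})$ and $F(\theta)=f_\theta$. This map is continuous, because $f$ is uniformly continuous on $K\times X$. In (b), take $F(\theta)=\Psi(f_\theta)$. Both maps depend only on the signature, by Proposition 1.

In (c), suppose that $\theta,\theta'\in K$ have equal signatures. By (4), there is a bijection $\phi$ of $V$ with $\chi_\theta(v)=\chi_{\theta'}(\phi(v))$. Match the edges into $v$ with those into $\phi(v)$, preserving types, weights and tail colours. Distinct biases make all node colours distinct, so the tails also correspond under $\phi$. Thus $\phi$ extends to an automorphism with $\Phi(\theta)=\theta'$, and the target again depends only on the signature.

In each case, Proposition 5 gives $F=\sum_qg_q\circ s_q$.

*Registers.* Split the $2d+1$ probes into batches of at most $m-2$, numbered $b=0,\dots,\lfloor2d/(m-2)\rfloor$. Each node keeps its label and $m-2$ registers. Each edge keeps its label, its weight and $m-2$ registers. All registers start at zero, and those of $V_0$ stay zero. Reversed edges are not used.

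*Node updates.* For $1\le\ell\le L-1$, in round $\ell+rb$ each node $v\in V_\ell$ overwrites its registers with the values $y_v$ of batch $b$. In other rounds it keeps them. So a node in layer $j$ holds batch $b$ after round $t$ whenever
$$
j+rb\le t<j+r(b+1).\tag{8}
$$
We check that the required values are available. An edge into $V_\ell$ has its tail either in $V_0$, where $y=0$, or in a layer $j$ with $1\le\ell-j\le r$. In the second case, (8) holds for $t=\ell-1+rb$. So in round $\ell+rb$ the edge can send the messages $\mu_{\tau(e)}(\theta_e,y_{e^-})$ of batch $b$, and their sum is $y_v$.

*Edge and global updates.* The same check with $\ell=L$ shows that, after the node update of round $L-1+rb$, the tails of all edges into $V_L$ hold batch $b$. In the edge update of that round, these edges write $\mu_{\tau(e)}(\theta_e,y_{e^-})$ to their registers. All other edges keep zeros.

By (5), the sum of the edge features now contains $s_q(\theta)$ for every $q$ in the batch. The global update adds the terms $g_q(s_q(\theta))$ to the running output. In (a) it adds $g_q(s_q(\theta))(x)$. The map $(t,x)\mapsto g_q(t)(x)$ is continuous on $\mathbb R\times X$, and it extends continuously to the whole space by Tietze's theorem.

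The last batch is added in round $T$. Within a round, every case distinction depends only on finitely many integer labels. Interpolating in the label coordinates therefore makes all update maps continuous. ∎

### C.3 Proof: The Matching Lower Bound

We prove Proposition 3. Put $k=\lfloor(n-3)/3\rfloor$ and $J=\lfloor(L-7)/2\rfloor$, and write $t_+=\max\{t,0\}$. Let the pixels of $x$ be $P$ distinct triples
$$
(a,b,c)\in\{1,\dots,k\}^2\times\{1,\dots,J\}.
$$
All off-centre kernel entries will be zero, so the network acts on each pixel separately before pooling. An *unused* channel has weight zero on all its edges.

**A lookup block.** View $\alpha\in[0,1]^P$ as a table indexed by the pixels, extended by zero to the other triples.

**Lemma 3.** *There are $J+2$ ReLU layers, each using at most $3k+3$ channels, that map $(a,b,c,S)$ to $(a,b,c,S+\alpha(a,b,c))$ for every pixel and every $S\ge0$. Their weights are affine in $\alpha$, and the last layer uses four channels.*

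*Proof.* Number the first $J+1$ layers by $j=0,\dots,J$. Layer $j$ holds
$$
(a-i+1)_+,\quad(b-i+1)_+,\quad w_{j,i}\qquad(1\le i\le k),
$$
together with $c$, $(c-j-1)_+$ and $S_j$. Here $S_0=S$ and $w_{0,i}=0$. For $j\ge1$,
$$
S_j=S_{j-1}+\sum_iw_{j-1,i},
\qquad
w_{j,i}=\big(\alpha(a,i,j)-|b-i|-|c-j|\big)_+ .
$$
Every quantity that is carried forward is nonnegative, so it passes through a ReLU unchanged.

The functions $t\mapsto(t-i+1)_+$ form a triangular basis of the functions on $\{1,\dots,k\}$. Hence $\alpha(a,i,j)$ and $|b-i|$ are linear combinations of the channels of layer $j-1$, with coefficients affine in $\alpha$. Moreover $|c-j|=2(c-j)_+-c+j$. So layer $j$ is a ReLU layer on top of layer $j-1$.

Since $0\le\alpha\le1$, the value $w_{j,i}$ is $\alpha(a,b,c)$ if $(i,j)=(b,c)$, and zero otherwise. The last layer outputs $a$, $b$, $c$ and $S_J+\sum_iw_{J,i}$. ∎

**The hard family.** For $\alpha,\beta\in[0,1]^P$, define $\theta(\alpha,\beta)$ as follows.

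- Layers $1,\dots,J+2$ form the block for $\alpha$, with $S=0$.
- Layer $J+3$ copies the four used channels.
- Layers $J+4,\dots,2J+5$ form the block for $\mathbf 1-\beta$.
- Layer $2J+6$ computes $(S-1)_+$ and $(1-S)_+$ from the resulting sum $S$.
- The output layer adds these two values, after one more copying layer if $L=2J+8$.

After pooling,
$$
f_{\theta(\alpha,\beta)}(x)=\frac1P\|\alpha-\beta\|_1.\tag{9}
$$
Let $K$ consist of all $\theta(\alpha,\beta)$ and the two networks defined in the last step below. It is an affine image of $[0,1]^{2P}$ together with two points. So it is compact and has coordinate dimension at most $2P$.

**The transcript.** Call a node *left* if it is an input, lies in one of the layers $1,\dots,J+2$, or is the bias node of such a layer. All other nodes are *right*. An edge is left or right if both its endpoints are, and *crossing* otherwise.

Left weights depend only on $\alpha$, and right weights only on $\beta$. Crossing edges join layers $J+2$ and $J+3$, and their weights are fixed.

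In each of these two layers, permuting the unused channels is an automorphism that fixes the weights. By equivariance, those channels have equal features after every round. So five feature vectors describe the whole layer.

Let $\Pi(\alpha,\beta)$ list the following after each of the $T$ rounds:

- these ten node features;
- the sum of the left node features;
- the sum of the left edge features;
- the global feature.

Padding with zeros, we obtain a continuous map $\Pi$ into $\mathbb R^D$, where $D=13mT$.

**Lemma 4.** *If $\Pi(\alpha,\alpha)=\Pi(\beta,\beta)$, then the GMN has the same output on $\theta(\alpha,\beta)$ as on $\theta(\alpha,\alpha)$.*

*Proof.* Call the runs on $\theta(\alpha,\alpha)$, $\theta(\beta,\beta)$ and $\theta(\alpha,\beta)$ the first, second and mixed runs. The first two agree at all times on layers $J+2$ and $J+3$ and on the global feature. Hence they also agree on the crossing edges.

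We claim that after every round the mixed run agrees with the first run on the left, with the second run on the right, and with both on the crossing edges and the global feature. This holds initially. Assume it holds before some round.

The update of a left node reads only left features, crossing edges, nodes of layer $J+3$ and the global feature. All of these agree with the first run, so the result does too. The argument for right nodes is symmetric. The claim for all three kinds of edges then follows from the edge update in (2).

In the global update, the left sums agree with the first run, and hence with the second run because the transcripts are equal. All other summands agree with the second run. So the new global feature is that of the second run, which equals that of the first. ∎

**The topological step.** We use the following form of the Borsuk–Ulam theorem (Matoušek, 2003, Proposition 5.3.2). If $Z$ is a $(D-1)$-connected space with a free continuous involution $\nu$, then every continuous map $Z\to\mathbb R^D$ takes equal values at some pair $z,\nu(z)$.

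Inequality (3) is trivial if $D\ge P$, and the case $T=0$ is covered by the last step. So assume $0<D<P$.

Let $Z$ be the $D$-skeleton of $[0,1]^P$, that is, the set of points with at least $P-D$ coordinates in $\{0,1\}$. It is $(D-1)$-connected, being the $D$-skeleton of a contractible cell complex. The involution $\alpha\mapsto\mathbf 1-\alpha$ is free on $Z$. Hence some $\alpha\in Z$ satisfies
$$
\Pi(\alpha,\alpha)=\Pi(\mathbf 1-\alpha,\mathbf 1-\alpha).
$$
By Lemma 4, the GMN has the same output on $\theta(\alpha,\alpha)$ and on $\theta(\alpha,\mathbf 1-\alpha)$. By (9), the correct outputs are $0$ and at least $(P-D)/P$. One of the two errors is therefore at least $(1-D/P)/2$. This proves (3).

**Locality.** It remains to treat $T\le L-2$. Let channels $1,\dots,4$ of layers $1,\dots,L-2$ form four disjoint paths with unit weights. The first node of each path has bias $0$ or $1$, which we call the *bit* of the path. Layer $L-1$ contains two *gates*, $(h_1+h_2-1)_+$ and $(h_3+h_4-1)_+$, and the output adds them. All other weights are zero.

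The bits $(1,1,0,0)$ give output $1$, and the bits $(1,0,1,0)$ give output $0$. These are the two remaining networks in $K$.

The *class* of a node at time $t$ records its label and whether it is a path node, a gate or neither. For a path node in a layer $\ell\le t$, it also records the bit. The class of an edge at time $t$ records its label, the central kernel entry or bias that joins its endpoints, and the classes of the endpoints.

For $1\le t\le L-2$, the class of a node at time $t$ determines the multiset of classes of its incident edges at time $t-1$, by the same rule in both networks. There are three cases.

- A path node meets a bit only through its first-layer bias or through an adjacent layer of index at most $t-1$. In either case its own bit is part of its class. This determines the multiset of the other three bits, since exactly two bits are $1$.
- A gate meets no bits, since $t-1<L-2$.
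- Any other node is joined with equal weights to the four path nodes of each layer that it touches. The exception is the first bias node, whose weights to them are the bits themselves, two of each value.

For $t\le L-2$, each class also has the same number of members in both networks. Indeed, the networks differ only in how the paths are paired at the gates. The two gates have the same class, and each path is joined to one gate with weight $1$ and to the other with weight $0$.

Induction on $t$ in (2) now shows that node and edge features are the same functions of their classes in both networks, and that the global features agree. So a GMN with $T\le L-2$ layers has the same output on both networks, and its error on one of them is at least $1/2$. ∎
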